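\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cop}{{\cal COP}(p)}
\newcommand{\supp}{{\rm supp}}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Size of the Minimal Representation of Zeros\\ for Sums of Copositive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero set of a copositive $p\times p$ matrix is described by its minimal zeros and by the maximal cliques of its minimal zeros graph. The known general bounds for the numbers of these objects equal $2^p$ up to polynomial factors.

We lower both bounds to $(25/13)^p<1.924^p$ on a large convex subcone of the copositive cone, with no restriction on the inertia. This subcone contains all sums of copositive matrices with at most two negative eigenvalues, non-negative matrices, copositive blocks of order five, and scaled Hoffman--Pereira and Motzkin--Straus matrices. For sums of $o(p)$ copositive matrices with at most two negative eigenvalues each, the exact growth rate of the number of minimal zeros is the golden ratio $\varphi$. For one such matrix, we give a deterministic algorithm that lists all minimal zeros in time $\varphi^p$ up to a polynomial factor, which is optimal in the worst case.
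\end{abstract}

\section{Introduction}

A real symmetric matrix $X$ is {\it copositive} if $x^\top Xx\ge0$ whenever $x\ge{\bf 0}$. A nonzero vector $x\ge {\bf 0}$ with $x^\top Xx=0$ is a {\it zero} of $X$, and a zero with inclusion-minimal support is a {\it minimal zero}. Zeros are a basic tool for studying the extreme rays and faces of the copositive cone \cite{H12,H14,H17}. Moreover, the optimal set of any quadratic program over the standard simplex is the set of normalized zeros of a copositive matrix.

Kostyukova and Tchemisova \cite{KT} proved that this set has a unique shortest representation as a union of polytopes. The vertices of the polytopes are the minimal zeros, and the polytopes correspond to the maximal cliques of a graph on the minimal zeros. Their algorithm searches through the $2^p$ possible supports, where $p$ is the order of the matrix. This raises two questions: how large can the representation be, and is a search of that size necessary?

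The supports of the minimal zeros form an antichain, and so do the supports of the polytopes. Sperner's theorem therefore bounds both numbers by $\binom p{\lfloor p/2\rfloor}$. The same bound is used for strict local optima of quadratic forms and for stable states of related dynamical systems \cite{BCV,CM,HP}. Exponential lower bounds for the number of such optima can be found in \cite{BSU}. We know of no general upper bound of the form $(2-\varepsilon)^p$.

Two special cases are classical. For a positive semidefinite matrix, the minimal zeros are the vertices of a polytope, and McMullen's upper bound theorem \cite{McM} applies. For a non-negative matrix, the number of cliques is bounded by the theorem of Moon and Moser \cite{MM}. Bounds for particular classes do not pass directly to sums. Indeed, the zero set of a sum is the intersection of the zero sets of the summands, and it can have exponentially many new vertices.

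The purpose of this paper is to prove an exponential improvement of Sperner's bound that is preserved under arbitrary sums. The main work concerns summands with two negative eigenvalues. This class contains the Horn matrix and its generalizations from \cite{H12,H17}. It is also computationally nontrivial. Quadratic programming is NP-hard already with one negative direction \cite{PV}, even over the simplex \cite{NP}, and the copositivity test for two negative eigenvalues indicated in \cite{CCHP} requires parametric quadratic programming.

We use several known ideas. Scanning the vertices of a polytope in two opposite orders underlies the proofs of the upper bound theorem in \cite{AK,McM,Sei}. Weighting pairs of sets by means of a random subset is due to Tuza \cite{Tuz}. Counting solutions by showing that a random procedure returns each of them with large probability is a method used by Paturi, Pudl\'ak and Zane \cite{PPZ}.

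The paper is organized as follows. Section 2 fixes the notation and states the results. In Section 3, we reduce the bounds to the existence of certain random reduction steps. Section 4 describes the zeros of a matrix with at most two negative eigenvalues, and Section 5 completes the proofs of the bounds. The algorithm is given in Section 6. Section 7 contains an example and indicates what remains open.

\section{Problem statement and notation}

Let $p\ge2$, $P=\{1,\dots,p\}$, and let $\cop$ be the cone of copositive $p\times p$ matrices. For $A\subset P$, we denote by $X(A)$ the corresponding principal submatrix of $X$, and by $\R^A$ the space of vectors vanishing outside $A$. Inclusions need not be strict. We abbreviate ``positive semidefinite'' to PSD, and we put
$$X[x,x']=x^\top Xx',\qquad X[x]=x^\top Xx,\qquad \varphi=(1+\sqrt5)/2 .$$
A zero is {\it normalized} if its entries sum to one.

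Let $v$ be a zero of $X\in\cop$ and $I=\supp(v)$. By \cite[Lemmas 2.3, 2.4, 2.6 and 3.7]{H14},
\begin{equation}\label{basic}
X(I)\mbox{ is PSD},\qquad Xv\ge{\bf0},\qquad (Xv)_i=0\ \ \forall i\in I,
\end{equation}
and $v$ is minimal if and only if $X(I)$ has corank one. In particular, $X[u,v]\ge0$ for any two zeros. We call them {\it orthogonal} if $X[u,v]=0$.

Let $\tau(j)$, $j\in J$, be the normalized minimal zeros of $X$. The {\it minimal zeros graph} joins the orthogonal pairs among them. Let $J(s)$, $s\in S$, be its maximal cliques. The set of nonzero non-negative combinations of $\tau(j)$, $j\in J(s)$, will be called a {\it piece}, and the union of their supports is denoted by $P_*(s)$. It is proved in \cite[Section 4]{KT} that
\begin{itemize}
\item the set of zeros is the union of the pieces;
\item a zero lies in piece $s$ if and only if its support is contained in $P_*(s)$;
\item none of the sets $P_*(s)$ contains another.
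\end{itemize}
The sum of two zeros is a zero exactly when they are orthogonal. Hence two zeros are orthogonal if and only if they lie in a common piece. If $w_s$ denotes a zero with support $P_*(s)$, then for every zero $u$,
\begin{equation}\label{piece}
u\mbox{ lies in piece }s\iff X[u,w_s]=0 .
\end{equation}

Our problem is to bound $|J|$ and $|S|$. Consider the following classes of matrices.
\begin{itemize}
\item ${\cal A}(p)$ consists of the matrices in $\cop$ with at most two negative eigenvalues, counted with multiplicity.
\item ${\cal B}_b(p)$ consists of the matrices in $\cop$ in which every non-PSD principal submatrix contains a non-PSD principal submatrix of order at most $b$.
\item ${\cal K}_b(p)$ is the convex cone of all finite sums of matrices from ${\cal A}(p)\cup{\cal B}_b(p)$.
\end{itemize}
These classes are invariant under positive diagonal scaling $X\mapsto DXD$. The cones ${\cal K}_b(p)$ increase with $b$, and ${\cal K}_p(p)=\cop$.

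\begin{theorem}\label{T1}
For every $X\in{\cal K}_3(p)$,
$$|J|\le(25/13)^p,\qquad |S|\le(25/13)^p .$$
For $b\ge4$ and $X\in{\cal K}_b(p)$, both numbers are at most $(2^b-1)^{p/b}$.
\end{theorem}

\begin{theorem}\label{T2}
If $X$ is a sum of $m$ matrices from ${\cal A}(p)$, then $|J|\le3^m\varphi^p$ and $|S|\le 3^m\varphi^p$. There is a PSD matrix of order $p$ with $|J|\ge\varphi^{p-1}/p$. Thus, for $1\le m=o(p)$, the maximum of $|J|$ is $\varphi^{p+o(p)}$.
\end{theorem}

\begin{theorem}\label{T3}
There is a deterministic algorithm which, given a rational matrix $X\in{\cal A}(p)$ of encoding length $L$, lists all its normalized minimal zeros in time $\varphi^pL^{O(1)}$.
\end{theorem}

The next proposition shows that the cone ${\cal K}_3(p)$ contains the classical families of copositive matrices.

\begin{proposition}\label{Pfam}
The following matrices belong to ${\cal K}_3(p)$:
\begin{enumerate}
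\item[a)] PSD matrices and symmetric non-negative matrices;
\item[b)] copositive matrices having a zero with at least $p-2$ positive entries, in particular the matrices with circulant zero support set from \cite{H17};
\item[c)] the matrices $B^\top YB$, where $Y\in{\cal COP}(5)$ and $B$ is a non-negative $5\times p$ matrix;
\item[d)] copositive matrices with entries in $\{-1,0,1\}$, studied in \cite{HoP};
\item[e)] the Motzkin--Straus matrices $\alpha(G)({\rm Id}+A_G)-{\bf 1}{\bf 1}^\top$ \cite{MS}, where $A_G$ is the adjacency matrix and $\alpha(G)$ the stability number of a graph $G$.
\end{enumerate}
\end{proposition}

{\bf Proof.} A non-negative symmetric matrix is a sum of non-negative symmetric matrices of rank at most two, which gives a). Statement b) follows from (\ref{basic}) and eigenvalue interlacing.

By \cite{H12}, an extreme matrix of ${\cal COP}(5)$ is PSD, or non-negative, or has a zero with three positive entries. So it belongs to ${\cal A}(5)$. The map $Y\mapsto B^\top YB$ preserves copositivity and does not increase the number of negative eigenvalues. This gives c).

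Suppose that a matrix with entries in $\{-1,0,1\}$ has only PSD principal submatrices of order at most three. Then the rows with zero diagonal entry vanish, and rows $i$ and $j$ agree up to sign whenever the entry $(i,j)$ is nonzero. The matrix is therefore a direct sum of PSD blocks of rank at most one. Hence the matrices in d) lie in ${\cal B}_3(p)$.

In e), an induced path on three vertices gives a non-PSD submatrix, as the vector $(1,-2,1)$ shows. An induced subgraph without such a path is a disjoint union of at most $\alpha(G)$ complete graphs, and its submatrix is PSD by the Cauchy--Schwarz inequality. So these matrices also lie in ${\cal B}_3(p)$. $\ \Box$

\section{Counting zeros by random reduction steps}

Fix a number $q$ with $1/2\le q\le1/\varphi$, so that $q^2\le1-q$. Let $R$ be a random subset of $P$ containing each index independently with probability $q$.

Let $X\in\cop$ and $A\subset P$. A {\it step at $A$ with factor $\omega\in(0,1]$} consists of two objects:
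\begin{itemize}
\item a map assigning to every support $I\subset A$ of a zero of $X$ a set $c(I)$ with $I\subset c(I)\subsetneq A$;
\item a randomized rule ${\cal D}_A$ which sees only $R\cap A$ and either returns a proper subset of $A$ or fails.
\end{itemize}
We require that, for all such $I$ and all $R_0$ with $I\subset R_0\subset c(I)$,
\begin{equation}\label{step}
\Pr\big({\cal D}_A\mbox{ returns }c(I)\ \big|\ R\cap c(I)=R_0\big)\ge\omega\, q^{|A\setminus c(I)|}.
\end{equation}
The rule is used only for counting and need not be efficient.

We will repeatedly use the following consequence of the inequality of arithmetic and geometric means. If $U$ and $D$ are disjoint subsets of a set with $\ell$ elements, then
\begin{equation}\label{avg}
\tfrac12\Pr(R\cap U=\emptyset)+\tfrac12\Pr(R\cap D=\emptyset)\ge(1-q)^{\ell/2}\ge q^\ell .
\end{equation}
For $\ell=1$, the left-hand side is at least $1-q/2$.

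\begin{proposition}\label{Pcount}
Suppose that a step with factor $\omega$ is fixed at every $A\subset P$ for which $X(A)$ is not PSD. For the support $I$ of a zero, let
$$P=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_h\supset I$$
be the chain obtained by applying the maps $c$ of these steps until $X(A_h)$ is PSD. If $h\le m$ for all $I$, then $|J|\le\omega^{-m}q^{-p}$ and $|S|\le\omega^{-m}q^{-p}$.
\end{proposition}

{\bf Proof.} Draw $R$ once. Start with $A=P$, and replace $A$ by the output of ${\cal D}_A$ until $X(A)$ is PSD or a rule fails. Different rules use independent internal randomness.

Fix $I$, and let $E_i$ be the event that ${\cal D}_{A_{i-1}}$ returns $A_i$. Let $E$ be any event which implies $I\subset R$ and depends only on $R\cap A_h$ and on an additional independent coin. The events $E_{i+1},\dots,E_h,E$ depend on $R$ only through $R\cap A_i$. Applying (\ref{step}) for $i=1,\dots,h$ in turn, we obtain
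\begin{equation}\label{chain}
\Pr(E_1\cap\dots\cap E_h\cap E)\ge\omega^mq^{p-|A_h|}\Pr(E).
\end{equation}

First let $I=P_*(s)$ and $E=\{I\subset R\}$. By (\ref{chain}), the procedure ends at the corresponding set $A_h$ with probability at least $\omega^mq^p$. All zeros supported in $A_h$ are mutually orthogonal, because $X(A_h)$ is PSD. By (\ref{piece}), different pieces therefore have different final sets. These outcomes are mutually exclusive, which proves the bound for $|S|$.

To count minimal zeros, choose a linear function $g$ taking distinct values at the vectors $\tau(j)$. When the procedure ends at $A$, toss a fair coin. According to the result, return the normalized minimal zero supported in $R\cap A$ with the largest or the smallest value of $g$, if there is one.

Let $v=\tau(j)$ and $I=\supp(v)$, and regard $W=\ker X(A_h)$ as a subspace of $\R^{A_h}$. Since $v$ is minimal, $W\cap\R^I=\R v$. The linear function $g(x)-g(v){\bf1}^\top x$ vanishes on this line. Hence it coincides on $W$ with $\sigma^\top x$ for some $\sigma\in\R^{A_h\setminus I}$. Put $U=\{i:\sigma_i>0\}$ and $D=\{i:\sigma_i<0\}$.

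The support of a normalized zero in $W$ meets $U$ if its value of $g$ exceeds $g(v)$, and meets $D$ if its value is below $g(v)$. Let $E$ be the event that the final choice at $A_h$ is $v$. By (\ref{avg}), $\Pr(E)\ge q^{|I|}q^{|A_h\setminus I|}$. So (\ref{chain}) shows that each $\tau(j)$ is returned with probability at least $\omega^mq^p$. $\ \Box$

\vspace{2mm}

If $X$ is a sum of copositive matrices, every zero of $X$ is a zero of each summand. A step for a summand is therefore a step for $X$. If $X(A)$ is not PSD, then $Y(A)$ is not PSD for some summand $Y$. It thus suffices to construct steps for single summands. This is easy for the class ${\cal B}_b(p)$.

\begin{lemma}\label{Lsmall}
Let $Y\in\cop$ and $B\subset A$. Suppose that $Y(B)$ is not PSD and $(2^{|B|}-1)q^{|B|}\le1$. Then $Y$ has a step at $A$ with factor $1$.
\end{lemma}

{\bf Proof.} By (\ref{basic}), no support $I$ of a zero contains $B$. Put $c(I)=A\setminus(B\setminus I)$.

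Keep each element of $R\cap B$ independently with probability $1/(2q)$. This gives a uniformly distributed subset of $B$. If it equals $B$, replace it by a uniformly distributed proper subset. The resulting set $Q$ is contained in $R$ and is uniformly distributed over the proper subsets of $B$. The rule returns $A\setminus(B\setminus Q)$.

The event $Q=I\cap B$ has probability $1/(2^{|B|}-1)\ge q^{|B|}$, and it implies $I\cap B\subset R$. Its conditional probability in (\ref{step}) is thus at least $q^{|B|-|I\cap B|}=q^{|A\setminus c(I)|}$. $\ \Box$

\section{Zeros of a matrix with two negative eigenvalues}

In this section, $Y$ is a copositive matrix with index set $A$ and at most two negative eigenvalues. Zeros and pieces refer to $Y$. Write
$$Y=\pi^\top\pi-\lambda^\top\lambda,$$
where $\pi$ and $\lambda$ are linear maps and $\lambda$ takes values in the Euclidean plane.

A zero $u$ satisfies $\|\pi u\|=\|\lambda u\|$. If $\lambda u={\bf 0}$, then $Yu={\bf0}$, so $u$ lies in all pieces by (\ref{piece}). Otherwise we put $\hat u=u/\|\lambda u\|$ and call the point $\lambda\hat u$ of the unit circle the {\it direction} of $u$. If $u$ and $u'$ have the same direction, the inequality $Y[\hat u,\hat u']\ge0$ forces $\pi\hat u=\pi\hat u'$, and so $Y\hat u=Y\hat u'$. By (\ref{piece}),
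\begin{equation}\label{same}
\mbox{zeros with the same direction lie in the same pieces.}
\end{equation}
Call a zero $v$ with $\lambda v\ne{\bf 0}$ {\it rigid} if $\lambda x$ is a multiple of $\lambda v$ for every $x\in\R^{\supp(v)}$ with $Y[x]=0$.

\begin{lemma}\label{Lsep}
Let $v$ be a zero with $\lambda v\ne{\bf 0}$, and let $Z_+,Z_-$ be finite sets of zeros whose directions exist and differ from that of $v$. Let $\psi(u)\in(0,2\pi)$ be the counterclockwise angle from $\lambda v$ to $\lambda u$. Suppose that $\psi(u)<\psi(u')$ for all $u\in Z_+$, $u'\in Z_-$, and that one of the following conditions holds:
\begin{enumerate}
\item[(A)] no element of $Z_+\cup Z_-$ is orthogonal to $v$, and no element of $Z_+$ is orthogonal to an element of $Z_-$;
\item[(B)] $v$ is rigid, the elements of $Z_+$ orthogonal to $v$ have $\sin\psi>0$, and the elements of $Z_-$ orthogonal to $v$ have $\sin\psi<0$.
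\end{enumerate}
Then there is a vector $\sigma$ vanishing on $\supp(v)$ such that $\sigma^\top u>0$ on $Z_+$ and $\sigma^\top u<0$ on $Z_-$.
\end{lemma}

{\bf Proof.} Suppose the contrary, and put $I=\supp(v)$. By Gordan's theorem, there are numbers $\alpha_u\ge0$, not all zero, such that
$$f:=\sum_{u\in Z_+}\alpha_u\hat u-\sum_{u\in Z_-}\alpha_u\hat u\in\R^I .$$
By (\ref{basic}), $Y[f]\ge0$ and $f$ lies in $H:=\{x:Y[v,x]=0\}$.

Let $\pi'x$ be the component of $\pi x$ perpendicular to $\pi v$. Let $\eta(x)$ be the coordinate of $\lambda x$ perpendicular to $\lambda v$, with the sign chosen so that $\eta(\hat u)=\sin\psi(u)$. For $x\in H$, the coordinate of $\pi x$ along $\pi\hat v$ equals the coordinate of $\lambda x$ along $\lambda\hat v$. Hence
\begin{equation}\label{lor}
Y[x]=\|\pi'x\|^2-\eta(x)^2\quad\forall x\in H .
\end{equation}

Put $k_u=Y[\hat v,\hat u]\ge0$. Since $f\in H$, the sums of $\alpha_uk_u$ over $Z_+$ and over $Z_-$ are equal. Consequently, $f$ is a nonempty positive combination of vectors $g$ of the following three kinds, where $u\in Z_+$ and $u'\in Z_-$:
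$$\hat u\ \ (k_u=0),\qquad -\hat u'\ \ (k_{u'}=0),\qquad \frac{\hat u}{k_u}-\frac{\hat u'}{k_{u'}}\ \ (k_u,k_{u'}>0).$$
Each such $g$ lies in $H$ and satisfies $Y[g]\le0$. We claim that $\eta(g)>0$. The first two kinds occur only under (B), and then the claim is part of the assumption.

For the third kind, write $\psi=\psi(u)$ and $\psi'=\psi(u')$, so that
$$\eta(g)=\frac{\sin\psi}{k_u}-\frac{\sin\psi'}{k_{u'}} .$$
This is non-negative if $\sin\psi\ge0\ge\sin\psi'$. Suppose that both sines are positive. Then $\lambda\hat u=\beta\lambda\hat v+\beta'\lambda\hat u'$ with $\beta>0$ and $\beta'=\sin\psi/\sin\psi'$. The vector $z=\beta\hat v+\beta'\hat u'-\hat u$ satisfies $\lambda z={\bf 0}$, so
$$0\le Y[z]=2\beta\beta'k_{u'}-2\beta k_u-2\beta'Y[\hat u,\hat u'].$$
Thus $k_u\le\beta'k_{u'}$, which means $\eta(g)\ge0$. The case of two negative sines follows by reflecting the plane and exchanging $u$ and $u'$. As $\psi<\psi'$, there are no other cases.

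Suppose that $\eta(g)=0$. Then (\ref{lor}) gives $\pi'g={\bf 0}$ and $Y[g]=0$, so $Y[\hat u,\hat u']=0$. Moreover, $\pi g=\xi\pi\hat v$ and $\lambda g=\xi\lambda\hat v$ for some number $\xi$. Hence $0=Y[g,\hat u]=\xi k_u$, and $\lambda g={\bf 0}$. This is impossible, because $u$ and $u'$ have different directions. The claim is proved.

By (\ref{lor}) and the claim, $\eta(g)\ge\|\pi'g\|$ for every $g$. Therefore $\eta(f)>0$ and $\eta(f)\ge\|\pi'f\|$. Under (A), every $g$ has $Y[g]<0$, so the last inequality is strict and $Y[f]<0$, a contradiction. Under (B), we obtain $Y[f]=0$ and $\eta(f)\neq0$, which contradicts the rigidity of $v$. $\ \Box$

\vspace{2mm}

A minimal zero of a sum need not be minimal for a summand, so we must handle all zeros of $Y$. Suppose that $Y$ has at least two pieces. The {\it cell} of a zero is the intersection of the pieces containing it. A zero, and also its cell, is said to have
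\begin{itemize}
\item {\it type 1} if the zero lies in exactly one piece;
\item {\it type 2} if it lies in at least two pieces, but not in all of them;
\item {\it type 3} if it lies in all pieces.
\end{itemize}
The cell of a zero depends only on its support, and there is at most one cell of type 3. For a cell $C$, let $P_C$ be the union of the supports of its elements. A zero belongs to $C$ if and only if its support is contained in $P_C$. Fix a zero $v_C$ with support $P_C$; its cell is $C$.

\begin{proposition}\label{Porder}
For each $j\in\{1,2\}$, the cells of type $j$ can be linearly ordered so that every such cell $C$ has disjoint sets $U_C,D_C\subset A\setminus P_C$ with the following property. The support of a zero of type $j$ meets $U_C$ if its cell comes after $C$, and meets $D_C$ if its cell comes before $C$.
\end{proposition}

{\bf Proof.} Zeros of types 1 and 2 have directions. We will define the orders by means of these directions. Given $C$, choose one zero for each support of type $j$. Let $Z_+$ and $Z_-$ consist of the chosen zeros whose cells come after and before $C$, respectively. It suffices to find $\sigma$ as in Lemma \ref{Lsep} for $v=v_C$, and to put $U_C=\{i:\sigma_i>0\}$ and $D_C=\{i:\sigma_i<0\}$.

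\vspace{1mm}
{\it Type 1.} The zeros of type 1 in a given piece form a convex set, so their directions form an arc, possibly a single point. By (\ref{same}), the arcs of different pieces are disjoint. Order them counterclockwise, starting with any one of them. Zeros of type 1 with different cells have no common piece and are not orthogonal. So Lemma \ref{Lsep} applies under condition (A).

\vspace{1mm}
{\it Type 2.} We first show that $v=v_C$ is rigid. Let $C$ lie in two pieces $s\ne s'$. Suppose that $x\in\R^{P_C}$, $Y[x]=0$, and $\lambda x,\lambda v$ are linearly independent. Choose $z=w_s-\beta v-\beta'x$ with $\lambda z={\bf 0}$. The vectors $w_s,v,x$ lie in the kernel of the PSD matrix $Y(P_*(s))$. Hence $Y[z]=0$, so $\pi z={\bf 0}$ and $Yz={\bf 0}$. The vectors $v,x$ also lie in the kernel of $Y(P_*(s'))$. It follows that $Y[w_s,w_{s'}]=0$, contrary to (\ref{piece}).

Next, no zero $u$ orthogonal to $v$ has the direction opposite to that of $v$. Otherwise $\hat u+\hat v$ would be a zero annihilated by $\lambda$. It would lie in all pieces, and then so would $v$.

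These two facts show that every zero of type 2 supported in $P_C$ has the direction of $v$. By (\ref{same}), its cell is $C$. Thus the cells of type 2 correspond to distinct points of the circle. Order them counterclockwise, starting with any one of them. Note that no element of $Z_+\cup Z_-$ is supported in $P_C$. If one of the sets $Z_\pm$ is empty, we can therefore take for $\sigma$ the indicator vector of $A\setminus P_C$ or its negative.

Let both sets be nonempty. We verify condition (B). Let $u\in Z_+$ be orthogonal to $v$. We have already shown that $\sin\psi(u)\ne0$. Suppose that $\sin\psi(u)<0$, and take any $u'\in Z_-$. The direction of $u'$ lies strictly inside the shorter arc between the directions of $u$ and $v$. So it is the direction of a zero $\beta u+\beta'v$ with $\beta,\beta'>0$. By (\ref{same}), the cell $C'$ of $u'$ contains this zero, and hence contains $u$ and $v$. This contradicts the rigidity of $v_{C'}$. The argument for the elements of $Z_-$ is symmetric, and Lemma \ref{Lsep} applies. $\ \Box$

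\section{Bounds for the minimal representation}

Proposition \ref{Porder} compares only cells of the same type, so a reduction step has to guess the type. A uniform guess costs a factor of three for each summand. The next proposition shows that, for smaller $q$, a suitable guess costs nothing. This is why Theorem \ref{T1} does not depend on the number of summands.

\begin{proposition}\label{Pstep}
Let $Y\in{\cal A}(p)$ and suppose that $Y(A)$ is not PSD. Then $Y$ has a step at $A$
\begin{enumerate}
\item[a)] with factor $1/3$, if $q=1/\varphi$;
\item[b)] with factor $1$, if $1/2\le q\le13/25$.
\end{enumerate}
In both cases, all the matrices $Y(c(I))$ are PSD.
\end{proposition}

{\bf Proof.} We apply Section 4 to $Y(A)$. If this matrix has no zeros, there is nothing to prove. If it has one piece, we let $c(I)$ be the support of this piece, and the rule always returns it.

Suppose that there are at least two pieces. For a zero with support $I$ and cell $C$, put $c(I)=P_C$ and $\ell=|A\setminus P_C|$. The matrix $Y(P_C)$ is PSD by (\ref{basic}), so $\ell\ge1$. For types 2 and 3, the set $P_C$ is contained in two incomparable subsets of $A$, so $\ell\ge2$.

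Call a cell {\it present} if it is the cell of a zero supported in $R\cap A$. Given probabilities $\rho_1+\rho_2+\rho_3=1$, the rule acts as follows.
\begin{enumerate}
\item Draw $j\in\{1,2,3\}$ with probabilities $\rho_j$.
\item If no cell of type $j$ is present, increase $j$ until one is. Fail if this is impossible.
\item Toss a fair coin to choose the first or the last present cell $C'$ of type $j$, and return $P_{C'}$.
\end{enumerate}

Condition on $R\cap P_C=R_0\supset I$. Then $C$ is present. If $C$ has type 1 or 2, it is the last present cell of its type when $R\cap U_C=\emptyset$, and the first one when $R\cap D_C=\emptyset$.

Furthermore, $R$ misses $A\setminus P_C$ with probability $(1-q)^\ell$. In this event, all zeros supported in $R\cap A$ belong to $C$. No cell of a smaller type is then present, and $C$ is the only present cell of its own type. So the rule succeeds even if the drawn value of $j$ is too small.

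By (\ref{avg}), the conditional probability of returning $P_C$ is at least
\begin{equation}\label{three}
\begin{array}{ll}
\rho_1(1-q)^{\ell/2}&\mbox{for type 1},\\[1mm]
\rho_2(1-q)^{\ell/2}+\rho_1(1-q)^\ell&\mbox{for type 2},\\[1mm]
\rho_3+(\rho_1+\rho_2)(1-q)^\ell&\mbox{for type 3}.
\end{array}
\end{equation}
For type 1 and $\ell=1$, it is at least $\rho_1(1-q/2)$. Statement a) follows by taking $\rho_1=\rho_2=\rho_3=1/3$.

For b), take $(\rho_1,\rho_2,\rho_3)=(0.71,\,0.23,\,0.06)$. The lower bounds decrease in $q$, while $q^\ell$ increases, so it suffices to consider $q=0.52$. For $\ell=1$, we have $0.71\cdot0.74=0.5254>q$. For $\ell=2$, the three expressions in (\ref{three}) equal
$$0.3408,\qquad 0.273984,\qquad 0.276576,$$
and all of them exceed $q^2=0.2704$. Finally, each expression in (\ref{three}) has the form ${\mathbb E}\,\zeta^\ell$ for a non-negative random variable $\zeta$ that does not depend on $\ell$. For $\ell\ge2$, Jensen's inequality gives ${\mathbb E}\,\zeta^\ell\ge({\mathbb E}\,\zeta^2)^{\ell/2}\ge q^\ell$. $\ \Box$

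\vspace{3mm}

{\bf Proof of Theorem \ref{T1}.} For $b\ge3$, put
$$q=\min\{13/25,\ (2^b-1)^{-1/b}\}>1/2 .$$
The minimum is $13/25$ for $b=3$, and it is the second number for $b\ge4$. Since $(2^k-1)^{1/k}$ increases with $k$, we have $(2^k-1)q^k\le1$ for all $k\le b$.

Write $X$ as a sum of matrices from ${\cal A}(p)\cup{\cal B}_b(p)$. If $X(A)$ is not PSD, choose a summand $Y$ for which $Y(A)$ is not PSD. Proposition \ref{Pstep} b) or Lemma \ref{Lsmall} provides a step at $A$ with factor $1$. Proposition \ref{Pcount} now gives $|J|\le q^{-p}$ and $|S|\le q^{-p}$. $\ \Box$

\vspace{3mm}

{\bf Proof of Theorem \ref{T2}.} Take $q=1/\varphi$ and use the steps of Proposition \ref{Pstep} a) in the same way. After a step for a summand $Y$, this summand is PSD on all later sets of the chain. Every chain therefore has at most $m$ steps, and Proposition \ref{Pcount} gives the upper bounds.

For the lower bound, we use the standard construction of the polar of a cyclic polytope. Let $2k<p$, and let $V$ be the space of vectors $(f(1),\dots,f(p))$, where $f$ is a polynomial of degree at most $2k$. Let $X$ be the orthogonal projector onto $V^\perp$.

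For any $k$ disjoint pairs $\{i,i+1\}\subset P$, the product of the polynomials $(z-i)(z-i-1)$ is non-negative on $P$ and gives a zero of $X$. This zero is minimal, because $2k$ roots determine the polynomial up to a factor. Thus $|J|\ge\binom{p-k}k$. The sum of these binomial coefficients over $0\le k\le p/2$ is the Fibonacci number $F_{p+1}\ge\varphi^{p-1}$. The sum has at most $p$ terms, and a largest one has $2k<p$. So $|J|\ge\varphi^{p-1}/p$ for a suitable $k$. $\ \Box$

\section{Constructing the set of normalized minimal zeros}

Let $X\in{\cal A}(p)$ be rational, of encoding length $L$. Symmetric Gaussian elimination gives, in polynomial time, a rational decomposition
$$X=Q-d_1a_1a_1^\top-d_2a_2a_2^\top,\qquad \ker X=\ker Q\cap a_1^\perp\cap a_2^\perp,$$
where $Q$ is PSD and $d_1,d_2\ge0$. The vectors $a_i$ may be zero. A {\it chart} is one of the four pairs $(a,n)=(\pm a_1,a_2)$, $(\pm a_2,a_1)$. Every zero $v\notin\ker X$ satisfies $a^\top v>0$ in some chart.

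To make the reduction efficient, we replace Lemma \ref{Lsep} by an explicit quadratic inequality that can be searched for by convex optimization.

\begin{lemma}\label{Lcert}
Let $v$ be a minimal zero with $a^\top v=1$ in a chart $(a,n)$. Put $I=\supp(v)$ and $\theta_v=n^\top v$. There exist a number $\kappa>0$ and a vector $\sigma\in\R^{P\setminus I}$ perpendicular to $\ker X$ such that
\begin{equation}\label{cert}
X[x]\ge\kappa r^2+2X[v,x]+2r\,\sigma^\top x\quad\mbox{whenever } a^\top x=1,\ r=n^\top x-\theta_v .
\end{equation}
They can be chosen rational, and $v,\theta_v,\kappa,\sigma$ have encoding length $L^{O(1)}$.
\end{lemma}

{\bf Proof.} Suppose first that some $f\in\R^I$ satisfies $a^\top f=0$ and $n^\top f=1$. Since $v$ is minimal, $X$ is positive definite on $\R^I\cap a^\perp$. Choose $f$ minimizing $X[f]$, and put $\kappa=X[f]>0$. The Lagrange conditions say that $Xf$ agrees on $I$ with a combination of $n$ and $a$. Multiplying by $f$ and by $v$ determines the coefficients, and we get
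$$Xf=\kappa(n-\theta_va)+\sigma,\qquad\sigma\in\R^{P\setminus I}.$$
This formula shows that $\sigma$ is perpendicular to $\ker X$. The vector $z=x-v-rf$ is perpendicular to $a$ and $n$. Therefore
$$0\le X[z]=X[x]-2X[v,x]-\kappa r^2-2r\,\sigma^\top x .$$

If there is no such $f$, then $n-\theta_va$ vanishes on $I$. With $d=d_1+d_2$, we have
$$X[x]=2X[v,x]+X[x-v]\ge2X[v,x]-dr^2 .$$
So (\ref{cert}) holds with $\kappa=1$ and $\sigma=-\frac12(d+1)(n-\theta_va)$.

In both cases, the data are obtained by solving a bounded number of rational linear systems, so they have polynomial length. $\ \Box$

\begin{lemma}\label{Lfind}
In the setting of Lemma \ref{Lcert}, let $I\subset A\subset P$ and suppose that $\sigma_i\ge0$ for all $i\in A$. Given only $X$, $A$ and the chart, one can compute the subspace $\ker X+\R v$ in time $L^{O(1)}$. The same holds if $\sigma_i\le0$ for all $i\in A$.
\end{lemma}

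{\bf Proof.} The second case reduces to the first on replacing $n$ by $-n$. Choose an integer $\Gamma=2^{L^{O(1)}}$, depending only on $L$, which bounds $1/\kappa$, $|\theta_v|$, the denominator of $\theta_v$, and the Euclidean norms of $v$, $Xv$ and $\sigma$.

For $\theta\in[-\Gamma,\Gamma]$, put $h=n-\theta a$ and consider the following quadratic form on $\R^A$:
$$M[x]=X[x]-\frac{(h^\top x)^2}{\Gamma}-2(a^\top x)(y^\top x)-2(h^\top x)(z^\top x)-2\gamma(h^\top x)(a^\top x).$$
Let $\Phi(\theta)$ be the maximum of its smallest eigenvalue over $y,z\in[0,3\Gamma^2]^A$ and $\gamma\in[0,2]$.

Suppose that $\delta:=\theta-\theta_v\ge0$. In (\ref{cert}) we have $r=h^\top x+\delta$, so
$$\kappa r^2\ge\big((h^\top x)^2+2\delta\,h^\top x\big)/\Gamma .$$
Take $\gamma=\delta/\Gamma$, and let $y$ and $z$ be the restrictions of $Xv+\delta\sigma$ and $\sigma$ to $A$. These choices are admissible, and (\ref{cert}) gives $M[x]\ge0$ for all $x\in\R^A$ with $a^\top x=1$. By homogeneity and continuity, $M$ is PSD.

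If $\theta<\theta_v$, then $M[v]\le-(\theta_v-\theta)^2/\Gamma$ for every admissible choice. Thus
$$\Phi(\theta)\ge0\ \mbox{ for }\theta\ge\theta_v,\qquad \Phi(\theta)\le-(\theta_v-\theta)^2/\Gamma^3\ \mbox{ for }\theta<\theta_v .$$

The number $\Phi(\theta)$ is the maximum of a concave Lipschitz function over a box. The ellipsoid method \cite{GLS} computes it within $\varepsilon$ in time polynomial in $L$, $\log(1/\varepsilon)$ and the length of $\theta$. Accept $\theta$ if the computed value is at least $-\varepsilon$. Every $\theta\ge\theta_v$ is accepted, and every accepted $\theta$ is at least $\theta_v-\sqrt{2\varepsilon\Gamma^3}$. With $\varepsilon=1/(32\Gamma^7)$, bisection locates $\theta_v$ within $1/(4\Gamma^2)$. Continued fractions then give $\theta_v$ exactly.

Finally, minimize $Q[x]$ subject to $x\ge{\bf0}$, $a^\top x=1$ and $n^\top x=\theta_v$. This convex quadratic program can be solved exactly in polynomial time \cite{KTK}. On its feasible set, $X[x]-Q[x]$ is constant, so a minimizer $x_0$ is a zero of $X$. We have
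$$0=X[x_0]=2X[v,x_0]+Q[x_0-v],$$
and both terms on the right are non-negative. Hence $x_0-v\in\ker X$, and the required subspace is $\ker X+\R x_0$. $\ \Box$

\vspace{2mm}

The random set $R$ is replaced by an explicit family, obtained from the usual greedy covering argument.

\begin{lemma}\label{Lcover}
In time $\varphi^pp^{O(1)}$, one can construct a family ${\cal F}$ of subsets of $P$ with the following property. For any disjoint $I,U\subset P$ with $|I|+2|U|\le p$, some $A\in{\cal F}$ contains $I$ and misses $U$.
\end{lemma}

{\bf Proof.} Split $P$ into four blocks of size at most $\lceil p/4\rceil$. Fix a block $B$ and two numbers $k,j$. Consider the disjoint pairs $I,U\subset B$ with $|I|=k$ and $|U|=j$. For $q=1/\varphi$, the set $R\cap B$ contains $I$ and misses $U$ with probability $\varphi^{-k-2j}$. So some subset of $B$ serves at least this fraction of any collection of such pairs.

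There are at most $3^{|B|}$ pairs, so greedy selection serves all of them with $O(p)\varphi^{k+2j}$ subsets. If we maintain, for each subset, the number of unserved pairs that it serves, this takes time $6^{|B|}p^{O(1)}$. Note that $6^{1/4}<\varphi$.

Now consider all choices of numbers $k_i,j_i$ for the four blocks with $\sum_i(k_i+2j_i)\le p$. For each choice, include in ${\cal F}$ all unions of one selected subset from each block. $\ \Box$

\vspace{4mm}
\centerline{{\bf Algorithm.}}
\vspace{2mm}

{\bf Step 1.} Construct the family ${\cal F}$. Perform Steps 2--4 for every $A\in{\cal F}$.

\vspace{1mm}
{\bf Step 2.} Run the procedure of Lemma \ref{Lfind} for the four charts and both signs, discarding the runs that fail or exceed the time bound. Add $\ker X$ to the resulting list of subspaces.

\vspace{1mm}
{\bf Step 3.} For each subspace $W$ on the list, use linear programming to find the lexicographically smallest and largest points of the polytope
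$$T(W,A)=\{x\in W\cap\R^A:\ x\ge{\bf0},\ {\bf1}^\top x=1\},$$
if it is nonempty.

\vspace{1mm}
{\bf Step 4.} Keep each point $x$ found for which $X[x]=0$ and $X(\supp(x))$ has corank one. At the end, remove repetitions by sorting.

\vspace{4mm}

{\bf Proof of Theorem \ref{T3}.} The running time is $\varphi^pL^{O(1)}$, and every point kept is a normalized minimal zero. It remains to show that each normalized minimal zero $v$ is found.

Put $I=\supp(v)$ and $W=\ker X+\R v$. Let $\sigma^0={\bf 0}$ if $v\in\ker X$. Otherwise, let $\sigma^0$ be the vector given by Lemma \ref{Lcert} for a positive multiple of $v$ in a suitable chart. In both cases, $\sigma^0$ is perpendicular to $W$.

The form $X$ vanishes on $W$, so $W\cap\R^I=\R v$ by minimality. Hence there are vectors $\sigma^1,\dots,\sigma^p\in\R^{P\setminus I}$ with
$$(\sigma^k)^\top x=x_k-v_k{\bf1}^\top x\quad\forall x\in W .$$
Let $D$ and $U$ be the sets of indices $i$ for which the first nonzero term of the sequence $\sigma^0_i,\sigma^1_i,\dots,\sigma^p_i$ is negative and positive, respectively. They are disjoint subsets of $P\setminus I$, so one of them has at most $(p-|I|)/2$ elements. By Lemma \ref{Lcover}, some $A\in{\cal F}$ contains $I$ and misses $D$ or $U$.

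Suppose that $A$ misses $D$. Then $\sigma^0$ is non-negative on $A$, so $W$ appears in Step 2. For all small $\varepsilon>0$, the vector $\sum_{k=0}^p\varepsilon^k\sigma^k$ is non-negative on $A$. Therefore
$$\sum_{k=1}^p\varepsilon^k(x_k-v_k)\ge0\quad\forall x\in T(W,A).$$
Thus $v$ is the lexicographically smallest point of $T(W,A)$. If $A$ misses $U$, the same argument shows that $v$ is the largest one. $\ \Box$

\vspace{2mm}

The PSD matrices in the proof of Theorem \ref{T2} are rational and have encoding length polynomial in $p$. So the base $\varphi$ in Theorem \ref{T3} cannot be lowered.

\section{Some remarks}

The following example shows why the cells have to be divided into types.

\vspace{2mm}
{\bf Example.} The Horn matrix has order five, with entries $-1$ in positions $(i,i\pm1)$ and $1$ elsewhere, the indices being taken modulo five. It has two negative eigenvalues. Its cells of type 1 have supports $\{i,i+1,i+2\}$, and its cells of type 2 have supports $\{i,i+1\}$.

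Every set containing $\{1,2,3\}$ also contains $\{1,2\}$. So no order on all ten cells has the property stated in Proposition \ref{Porder}. Yet both types matter for sums. After adding the PSD matrix of the form $(x_1-x_3)^2$, the vector $(1,2,1,0,0)^\top$, of type 1, becomes a minimal zero. The vector $(0,0,0,1,1)^\top$, of type 2, remains one.

\vspace{2mm}

The class ${\cal A}(p)$ is not contained in ${\cal B}_b(p)$ when $p>b$ is large. To see this, start with a non-PSD matrix in ${\cal A}(p)$ and a vector $x$ without zero entries on which its form is negative. Add a large multiple of the orthogonal projector onto $x^\perp$. All proper principal submatrices become positive definite, while the matrix itself is still not PSD. Thus Lemma \ref{Lsmall} cannot replace Section 4.

We have not proved a bound $(2-\varepsilon)^p$ on the whole cone $\cop$. By Section 3, it would suffice to construct steps with factor $1$, for some fixed $q>1/2$, for the extreme copositive matrices. Our construction uses the cyclic order of directions in a plane, and it does not extend to three negative eigenvalues.

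We also do not know the exact growth rate of $|J|$ on ${\cal K}_3(p)$. By Theorems \ref{T1} and \ref{T2}, it lies between $\varphi$ and $25/13$. We know of no copositive matrix with more than $\varphi^p$ normalized minimal zeros. Finally, the algorithm assumes that its input is copositive; it is not a copositivity test.

\end{document}
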